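# The minimum optical power of a universal cavity neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear optics can compute nonlinear functions when the data are written into the optical system itself [1–4]. Savinson, Norris, Mishra and Lanthaler proved that one such system, a cavity formed by a mirror, a phase modulator and a scatterer, approximates every continuous function [5]. Their proof puts no limit on the brightness of the probe beam. Here we determine how much light universality requires in their model. Take $d\ge2$ inputs, a lossless mirror of reflectance $R$, one detected mode, arbitrarily many input copies, and a freely trainable lossless reciprocal scatterer. The least probe power at which the detected intensity approximates every continuous function with values in $[0,1]$, to every accuracy, is exactly $\cosh^2[(d-1)\ln R]$. This follows from a geometric theorem: output fields can be assigned freely to the data precisely when they fit in a hyperbolic disc of a certain size. If the scatterer does not couple different copies, as in the original proof and simulations, no finite power suffices. The fields reachable with bounded power are then exactly the Fourier transforms of finite measures.

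---

A universality theorem for a physical neural network states that its outputs are dense among continuous functions. Ref. [5] gives a criterion for this when the output is a weighted sum of encoded input copies (see also [6]), and verifies it for a free-space cavity. In that cavity the weights are amplitudes of the probe beam, and they may diverge as the accuracy improves. Most of the light then misses the detector. Electronic gain can restore the signal, but not its ratio to shot noise. Because these devices are meant to save energy, we ask for the least power at which the cavity is universal.

Several works address neighbouring questions. Rahman, Shen and Ozcan derive photon budgets for diffractive Fourier approximators in terms of their diffraction efficiency [7]. Mauser et al. evaluate Fourier series in one variable at full efficiency, with a depth that grows with the number of harmonics [8]. Data re-uploading circuits are universal in several variables when their depth is unrestricted [9]. Facchin and Gigan compute how the light in a disordered cavity is distributed over orders of interaction with the data [10]. To our knowledge, it was not known whether a cavity with a fixed mirror is universal at any finite power for arbitrary $d$.

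We show that it is, and we find the optimal power exactly.

## Power theorem

In the device of ref. [5], a modulator with $N=rd$ pixels displays $r$ copies $a_j\circ x+b_j$ of the input $x\in[0,1]^d$ as phases, where $\circ$ is the element-wise product. It acts as a diagonal unitary $T(x)$. The scatterer is a symmetric unitary $S$, and the mirror has coefficients $r_{\rm m},t_{\rm m}$, with $R=|r_{\rm m}|^2\in(0,1)$. The transfer matrix is

$$M(x)=r_{\rm m}I+t_{\rm m}^2\,U(x)\,[I-r_{\rm m}U(x)]^{-1},\qquad U=TST. \tag{1}$$

A lens collects the normalized zeroth Fourier mode $u=N^{-1/2}(1,\dots,1)^{\rm T}$. A probe $v$ of power $\|v\|^2$ thus produces the output $g(x)=u^{\rm T}M(x)v$.

We fix the mirror and let $r,a_j,b_j,S$ and $v$ vary. Let $P_{\rm field}$ be the least $P$ such that every continuous $f$ with $|f|\le1$ is a uniform limit of outputs $g$ with $\|v\|^2\le P$. Define $P_{\rm int}$ likewise, with $|g|^2$ approximating continuous targets in $[0,1]$. For a lossless mirror and $d\ge2$, we prove

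$$\boxed{\;P_{\rm field}=R^{-2(d-1)},\qquad P_{\rm int}=\cosh^2\big[(d-1)\ln R\big].\;} \tag{2}$$

For the absorbing mirror $r_{\rm m}=t_{\rm m}=1/2$ simulated in ref. [5], we obtain $P_{\rm field}=9\cdot16^{d-1}$ and $P_{\rm int}=P_{\rm field}/4$.

These values have a common origin. Take a lossless mirror, unit power and two or more distinct complex numbers. These numbers can serve as class outputs for every labelling of every finite dataset, to arbitrary accuracy, if and only if they lie in one disc

$$\left\{z:\ \left|\frac{z-c}{1-\bar cz}\right|\le R^{\,d-1}\right\},\qquad |c|<1. \tag{3}$$

Precise statements are given in Supplementary Section S1.

The exponent has a physical meaning. To produce an arbitrary value in one fixed mode, light must meet each input component twice: once to read it, and once to erase the record. These $2d$ visits to the modulator require $2d-2$ reflections at the mirror, which multiply the amplitude by $R^{d-1}$. Section S2 proves that no interference or resonance does better. It combines path counting, in the spirit of the polynomial method [11], with Maurey's sampling argument [12] and Schur's algorithm [13].

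## Optimal design

The bound is attained by a network whose light passes through $d$ groups of pixels in turn (Section S3). Each group tilts the beam in proportion to one input component. A Fourier transform then focuses it near the position $x$ of a reflective mask that stores the target. On the way back, the same pixels remove the tilts, so the light returns in its original mode carrying the factor $f(x)$. A partial reflection behind the first group sets the centre of the disc (3).

Reading and erasing in this way are phase estimation [14] and uncomputation [15], and cavity analogues of quantum algorithms are known [16]. Our construction fits these steps into one reciprocal cavity with the least possible loss.

## Decoupled copies

The universality proof and simulations of ref. [5] use a block-diagonal $S$, with one block per copy. In Section S4 we show that the fields such networks approximate with bounded power are exactly

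$$f(x)=\int e^{i\xi\cdot x}\,d\nu(\xi),\qquad \nu\text{ a finite complex measure}. \tag{4}$$

Hence $P_{\rm field}=P_{\rm int}=\infty$ for these networks. For $d\ge3$, the worst-case power needed to approximate Lipschitz fields within $\varepsilon$ grows as $\varepsilon^{2-d}$.

A single fixed block, repeated in all copies, reaches the whole class (4) exactly when the graph of its nonzero entries is connected. This identifies the exceptional scatterers in the almost-everywhere theorem of ref. [5].

## Scaling

Equation (2) stays bounded as $d\to\infty$ if and only if $1-R=O(1/d)$. For $14\times14$ images it gives:

| $R$ | 0.5 | 0.9 | 0.99 | 0.995 |
|---|---|---|---|---|
| $P_{\rm int}$ | $6\times10^{116}$ | $2\times10^{17}$ | 13 | 2.3 |

These are worst-case values, and a particular task can be far cheaper. Exponential cost is not confined to rough targets, however: the field $\prod_k\cos\pi x_k$ already requires power $R^{2-d}$ (Remark S2.5). Nor can a better mirror make up for internal loss (Remark S1.3).

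## Conclusion

For a fixed mirror, the cavity is universal at finite power when its input copies can interact, and is not when they are decoupled. With a lossless mirror, keeping that power bounded requires a finesse that grows at least linearly with the input dimension.

Our design is a lookup table. It uses a number of copies exponential in $d$ and full control of $S$. The trade-off between power and size remains open, as does the exact power for detectors that sum the intensities of many modes.

---

# Supplementary information

## S1. The power needed for universality

### S1.1 Normal form

Throughout, $d\ge2$, $\Omega=[0,1]^d$, $t_{\rm m}\ne0$ and $r_{\rm m}=\rho e^{i\vartheta}$ with $0<\rho<1$. We write

$$n=2d-2,\qquad \tau=\rho^n,\qquad \phi_c(z)=\frac{z+c}{1+\bar cz},\qquad B=\phi_{-\rho}.$$

Absorb $e^{i\vartheta}$ into $S$, which remains symmetric and unitary. Since

$$B(z)=-\frac1\rho+\frac{1-\rho^2}{\rho}\,\frac1{1-\rho z}, \tag{S1}$$

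equation (1) becomes

$$M=\kappa_0I+\kappa B(U),\qquad \kappa=\frac{t_{\rm m}^2e^{-i\vartheta}}{1-\rho^2},\qquad \kappa_0=r_{\rm m}+\rho\kappa .$$

A lossless mirror has $t_{\rm m}^2=-(1-\rho^2)e^{2i\vartheta}$, so $|\kappa|=1$ and $\kappa_0=0$. If $r_{\rm m}=t_{\rm m}$, then $|\kappa|=\rho^2/(1-\rho^2)$ and $|\kappa_0|=\rho/(1-\rho^2)$.

For $|c|<1$ and $0<t\le1$, let $\Delta(c,t)=\phi_c(\{|z|\le t\})$. For $|c|=1$, let $\Delta(c,t)=\{c\}$. Automorphisms of the unit disc permute the sets with a given $t$. For real $c\in(-1,1)$, the set $\Delta(c,t)$ is the Euclidean disc with diameter $[a_-,a_+]$, where $a_\pm=(c\pm t)/(1\pm ct)$. These endpoints satisfy

$$a_+-a_-=\frac{2t(1-c^2)}{1-c^2t^2}\le2t,\qquad a_+a_-=\frac{c^2-t^2}{1-c^2t^2},\qquad \frac{a_+-a_-}{1-a_+a_-}=\frac{2t}{1+t^2}. \tag{S2}$$

For $|c|<1$, the map $\phi_c$ sends matrix contractions to contractions, because

$$\|(I+\bar cX)y\|^2-\|(X+c)y\|^2=(1-|c|^2)(\|y\|^2-\|Xy\|^2).$$

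### S1.2 The range theorem and the power theorem

A *normalized output* is a function $h(x)=w^*B(U(x))v$ with $\|v\|,\|w\|\le1$. In this definition $S$ may be any unitary matrix. Let $X_L=\{1/L,2/L,\dots,1\}^d$.

**Theorem S1.1 (range).**

(a) *Let $|c|<1$. Every continuous $H:\Omega\to\Delta(c,\tau)$ is a uniform limit of functions $u^{\rm T}B(U(x))u$ with $S$ symmetric and unitary. Any given accuracy is reached with $r=(K+2d-1)(2q+1)^d$ copies, for all sufficiently large $K$ and $q$.*

(b) *For each $m\ge2$ there are labellings $\ell_j:X_{L_j}\to\{1,\dots,m\}$, $j\in\mathbb N$, with the following property. For any normalized outputs $h_j$ there are points $x_{j,i}$ with $\ell_j(x_{j,i})=i$ such that, along a subsequence, $h_j(x_{j,i})\to z_i$ for all $i$, and $z_1,\dots,z_m$ lie in one set $\Delta(c,\tau)$ with $|c|\le1$.*

A map from a finite subset of $\Omega$ into a closed disc or interval extends to a continuous such map on $\Omega$. Theorem S1.1 therefore gives criterion (3).

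**Theorem S1.2 (power).** *For every mirror, $P_{\rm field}=(|\kappa|\tau)^{-2}$ and $P_{\rm int}\ge P_{\rm field}/4$. The second relation is an equality if $|\kappa_0|\ge|\kappa|\tau$, in particular if $r_{\rm m}=t_{\rm m}$. For a lossless mirror, $P_{\rm int}=(\tau+\tau^{-1})^2/4$.*

**Remark S1.3.** The proof works for any value of $\kappa_0$. It therefore covers a lossy scatterer $\gamma S$, $0<\gamma<1$, with $\rho=\gamma|r_{\rm m}|$ and $|\kappa|=\gamma|t_{\rm m}|^2/(1-\rho^2)$. A passive mirror has $|t_{\rm m}|^2\le1-|r_{\rm m}|^2$, so $|\kappa|\le\gamma$ and $P_{\rm field}\ge\gamma^{-(4d-2)}$.

**Remark S1.4.** The lower bounds also hold for nonreciprocal scatterers and trainable readout modes, since part (b) allows both.

### S1.3 Proof of Theorem S1.2 from Theorem S1.1

*Lower bounds.* Suppose that power $P$ suffices, and take $m=2$ in part (b). Give the two labels the target values $-1,1$ for field detection, or $0,1$ for intensity detection. Extend these values continuously, and choose a network that approximates the $j$th target within $1/j$.

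Its output is a constant plus $\kappa\sqrt P\,h_j$, where $h_j$ is a normalized output. In the limit, $|\kappa|\sqrt P\,|z_1-z_2|$ equals $2$ for fields and is at least $1$ for intensities. By (S2), $|z_1-z_2|\le2\tau$. This gives both general lower bounds.

For a lossless mirror the constant vanishes, so intensity detection forces $z_1=0$ and $|z_2|=P^{-1/2}$. Now $0\in\Delta(c,\tau)$ means $|c|\le\tau$, and therefore

$$P^{-1/2}\le\frac{|c|+\tau}{1+|c|\tau}\le\frac{2\tau}{1+\tau^2}.$$

*Upper bounds.* Let $f$ be continuous with $|f|\le1$, and let $\omega\in\mathbb R$. By part (a), choose two networks of equal size for the targets $\tau e^{-i\omega}f$ and $\tau e^{i\omega}f$. Probe their direct sum with $\sqrt{P/2}\,(e^{i\omega}u\oplus e^{-i\omega}u)$. The output approximates

$$\sqrt P\,(\kappa_0\cos\omega+\kappa\tau f).$$

Taking $\omega=\pi/2$ gives the field bound.

Now let $F:\Omega\to[0,1]$ be continuous. If $|\kappa_0|\ge|\kappa|\tau$, choose $\omega$ with $|\kappa_0|\cos\omega=|\kappa|\tau$. For $f$ a suitable unimodular multiple of $2\sqrt F-1$, the limiting intensity is $4P|\kappa|^2\tau^2F$.

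For a lossless mirror, apply part (a) to $H=2\tau(1+\tau^2)^{-1}\sqrt F$, which takes values in $\Delta(\tau,\tau)$, and use the probe $\sqrt P\,u$. ∎

## S2. Proof of Theorem S1.1(b)

Given a normalized output, choose an isometry $E:\mathbb C^2\to\mathbb C^N$ whose range contains $v$ and $w$. Define the *moments*

$$\mu_j(x)=E^*U(x)^jE,\qquad \mu=(\mu_1,\dots,\mu_n).$$

The map $\mu$ takes values in the compact convex set $\mathcal K$ of $n$-tuples of $2\times2$ contractions, which we give the Euclidean norm. We show that $\mu(x)$ confines $h(x)$ to a disc $\Delta(c,\tau)$, and then that $\mu$ cannot separate random labels.

### S2.1 The moments confine the output to a disc

A *Schur function* is a holomorphic function on the unit disc with modulus at most one. The next lemma uses the Schur function of a subspace, a standard construction (see, for example, [17]).

**Lemma S2.1.** *For each $x$ there is a Schur function $G_x$ with $G_x(\rho)=h(x)$. Its first $n$ Taylor coefficients are a continuous function of $\mu(x)\in\mathcal K$, $E^*v$ and $E^*w$. This function depends only on $n$ and $\rho$.*

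*Proof.* Put $\Pi=I-EE^*$ and $s(\zeta)=E^*U(I-\zeta\Pi U)^{-1}E$ for $|\zeta|<1$. Given $y\in\mathbb C^2$, let $\psi$ solve $\psi=Ey+\zeta\Pi U\psi$. Then

$$\|y\|^2+|\zeta|^2\|\Pi U\psi\|^2=\|\psi\|^2=\|U\psi\|^2=\|s(\zeta)y\|^2+\|\Pi U\psi\|^2,$$

so $s(\zeta)$ is a contraction. Also $E^*\psi=y$ and $(I-\zeta U)\psi=E(I-\zeta s(\zeta))y$. Hence

$$(I-\zeta s(\zeta))^{-1}=E^*(I-\zeta U)^{-1}E=I+\sum_{j\ge1}\mu_j\zeta^j. \tag{S3}$$

Set $G_x(\zeta)=(E^*w)^*B(s(\zeta))E^*v$. This is a Schur function, and (S1) and (S3) give $G_x(\rho)=h(x)$.

By (S3), the first $n$ coefficients of $s$ are polynomials in $\mu_1,\dots,\mu_n$, and $s(0)=\mu_1$. The first $n$ coefficients of $B(s)$ are therefore polynomials in these moments and in $(I-\rho\mu_1)^{-1}$. ∎

The second lemma is the nested-disc property of Schur's algorithm [13]. We include the proof because we need the exact radius.

**Lemma S2.2.** *If Schur functions $G_1,\dots,G_m$ share their first $k$ Taylor coefficients, then their values at $\rho$ lie in one set $\Delta(c,\rho^k)$.*

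*Proof.* We first show that $\rho\,\Delta(c,t)$ lies in some $\Delta(c',\rho t)$. This is trivial for $|c|=1$. Otherwise, rotate so that $c$ is real. By (S2),

$$\frac{\rho a_+-\rho a_-}{1-\rho^2a_+a_-}=\frac{2\rho t(1-c^2)}{(1-c^2)(1+\rho^2t^2)+c^2(1-t^2)(1-\rho^2)}\le\frac{2\rho t}{1+\rho^2t^2}.$$

The disc with diameter $[\rho a_-,\rho a_+]$ equals some $\Delta(c',t')$ with $c'$ real. The last identity in (S2) then gives $t'\le\rho t$.

Now use induction on $k$, starting from $\Delta(0,1)$ for $k=0$. For $k\ge1$, let $c$ be the common value $G_i(0)$. If $|c|=1$, all the functions are constant. Otherwise the Schwarz lemma gives $G_i(\zeta)=\phi_c(\zeta\tilde G_i(\zeta))$, where the Schur functions $\tilde G_i$ share $k-1$ coefficients. Apply the induction hypothesis to the $\tilde G_i$, multiply by $\rho$, and apply $\phi_c$. ∎

### S2.2 The moments cannot separate random labels

For maps on $X_L$, let $\|\cdot\|_2$ denote the root mean square.

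**Lemma S2.3.** *For $\delta>0$ and $L\ge2$ there is a set $\mathcal N$ of at most $\exp(C_{d,\delta}L^{d-1}\ln L)$ maps $X_L\to\mathcal K$ such that every moment map, for any $N$, is within $\delta$ of $\mathcal N$ in $\|\cdot\|_2$.*

*Proof.* For $j\le n$, the product $U^j=TST^2S\cdots T^2ST$ has $j+1\le2d-1$ diagonal factors. Let $\Pi_k$ project onto the pixels that display $x_k$, and insert $I=\sum_k\Pi_k$ beside each diagonal factor. This splits an entry of $\mu_j$ into at most $A=d^{2d-1}$ terms.

In each term, some coordinate $k$ is selected at most once. If it is not selected, the term is independent of $x_k$ and has modulus at most one. If it is selected once, the term has the form

$$y^*\Pi_kT^{p}\,y',\qquad p\in\{1,2\},$$

where $y,y'$ are independent of $x_k$ and have norm at most one. By Cauchy–Schwarz, this is a sum of exponentials in $x_k$ whose coefficients have total modulus at most one.

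Each entry is thus a sum $F_1+\dots+F_d$ such that, on every line in direction $k$,

$$F_k=A\,\mathbb E\,e^{i(\xi x_k+\theta)}$$

for some random real pair $(\xi,\theta)$ depending on the line. (Any unused probability is assigned to two cancelling terms.)

By the variance bound, some average of $\nu$ samples approximates $F_k$ on the grid points of that line with root-mean-square error at most $A/\sqrt\nu$. On the grid, $\xi$ matters only modulo $2\pi L$, and $\theta$ only modulo $2\pi$. Rounding both to multiples of $\nu^{-1/2}$ adds an error of at most $2A/\sqrt\nu$ and leaves at most $(64L\nu)^\nu$ possible averages.

There are $4n$ entries, $d$ directions and $L^{d-1}$ lines in each direction. We obtain at most $(64L\nu)^{4nd\nu L^{d-1}}$ maps, with error at most $6dA\sqrt{n/\nu}$. Choose $\nu$ so that this is at most $\delta$. Finally, project the values onto $\mathcal K$, which does not increase the error. ∎

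**Lemma S2.4.** *Fix $m$ and $\eta>0$, and label the points of $X_L$ independently and uniformly from $\{1,\dots,m\}$. With probability tending to one as $L\to\infty$, every moment map admits $m$ points, one with each label, whose moments are pairwise within $\eta$.*

*Proof.* Partition $\mathcal K$ into $K_0$ cells of diameter at most $\eta/3$. Choose $\delta$ with $9\delta^2/\eta^2<1/(2mK_0)$, and take $\mathcal N$ from Lemma S2.3. For each $\tilde\mu\in\mathcal N$, fix a set $Y_{\tilde\mu}$ of at least $L^d/K_0$ points that $\tilde\mu$ maps into one cell.

By Hoeffding's inequality and a union bound, every label occurs at least $L^d/(2mK_0)$ times in every $Y_{\tilde\mu}$, except with probability at most

$$m\,|\mathcal N|\exp\!\big(-L^d/(2m^2K_0)\big)\longrightarrow0.$$

Given $\mu$, choose $\tilde\mu$ with $\|\mu-\tilde\mu\|_2\le\delta$. At most $9\delta^2L^d/\eta^2$ points satisfy $\|\mu(x)-\tilde\mu(x)\|>\eta/3$. Each label therefore occurs at a point of $Y_{\tilde\mu}$ outside this exceptional set. The triangle inequality finishes the proof. ∎

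*Proof of Theorem S1.1(b).* Take $\ell_j$ from Lemma S2.4 with $\eta=1/j$. Given $h_j$, let $x_{j,i}$ be the points that the lemma provides, and let $G_{j,i}$ be their Schur functions from Lemma S2.1.

By Montel's theorem, a subsequence satisfies $G_{j,i}\to G_i$ locally uniformly for all $i$. The coefficient map of Lemma S2.1 is uniformly continuous on its compact domain, so the $G_i$ share their first $n$ coefficients. Apply Lemma S2.2 with $z_i=G_i(\rho)$. ∎

**Remark S2.5.** We can write $B(z)=p(z)+(\rho z)^{d-2}B(z)$ with $p$ a polynomial of degree at most $d-2$. Expanded as in Lemma S2.3, every term of $p(U)$ omits a coordinate. Hence, at power $P$,

$$\Big|2^{-d}\sum_{x\in\{0,1\}^d}(-1)^{x_1+\dots+x_d}g(x)\Big|\le|\kappa|\rho^{d-2}\sqrt P .$$

Approximating $\prod_k\cos\pi x_k$ within $\varepsilon<1$ thus requires $P\ge(1-\varepsilon)^2|\kappa|^{-2}R^{2-d}$. This holds even if each pixel may display an arbitrary function of its coordinate.

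## S3. Proof of Theorem S1.1(a)

Let $H$ take values in $\Delta(c_*,\tau)$, and put $c=B^{-1}(c_*)$. The automorphism $B\circ\phi_c$ sends $0$ to $c_*$, so

$$H=B(\phi_c(\tau f))$$

for a continuous $f$ with $|f|\le1$. Extend $f$ to a continuous function on $\mathbb R^d$ with the same bound and period $2\pi$ in each variable.

### S3.1 Reading and erasing the input

Let $Q=\{-q,\dots,q\}^d$, $q'=2q+1$ and $Y=(2\pi/q')Q$. On $\mathbb C^Q$, define

$$D_k=\operatorname{diag}(e^{ip_kx_k})_{p\in Q},\qquad D=D_1\cdots D_d .$$

Let $J$ be the permutation $p\mapsto-p$, and let $u_0$ be the normalized all-ones vector. Define the unitary Fourier matrix $\mathcal F_{y,p}=q'^{-d/2}e^{-ip\cdot y}$ for $y\in Y$. Then

$$\mathcal F^{\rm T}\mathcal F=J,\qquad JD_k=D_k^{-1}J,\qquad Ju_0=u_0.$$

The mask is the contraction $A_f=\mathcal F^{\rm T}\operatorname{diag}(f(y))\,\mathcal F$.

**Lemma S3.1.** *As $q\to\infty$, $\|DA_fDu_0-f(x)u_0\|\to0$ uniformly in $x$.*

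*Proof.* Since $D\mathcal F^{\rm T}\mathcal FDu_0=u_0$, the squared norm equals

$$\sum_{y\in Y}|f(y)-f(x)|^2\prod_{k=1}^d\frac{\sin^2(q'(x_k-y_k)/2)}{q'^2\sin^2((x_k-y_k)/2)} .$$

The weights are $|(\mathcal FDu_0)_y|^2$ and form a product probability distribution. For $0<\delta<\pi$, the points at circular distance at least $\delta$ from $x$ in some coordinate have total weight at most $d/(q'\sin^2(\delta/2))$. The claim follows from the uniform continuity of $f$. ∎

### S3.2 Embedding in a reciprocal cavity

Write $f(y)=|f(y)|e^{i\theta_y}$ and $\Theta=\operatorname{diag}(e^{i\theta_y})$. We use the following pixels:

- a *front layer* $\mathbb C^Q$ with phases $p_1x_1$, on which $T=D_1$;
- for $k=2,\dots,d$, a layer $\mathbb C^2\otimes\mathbb C^Q$ with phases $p_kx_k/2$, on which $T^2=I_2\otimes D_k$;
- a *terminal layer* $\mathbb C^Y$ with constant phases $\theta_y/2$, on which $T^2=\Theta$.

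Let $V$ be the identity on the front and terminal layers, and $V_0\otimes I$ on the others, where

$$V_0=\frac1{\sqrt2}\begin{pmatrix}1&1\\ i&-i\end{pmatrix},\qquad V_0^{\rm T}V_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

We take $S=V\Sigma V^{\rm T}$. The coordinate blocks of $\Sigma$, which we call ports, are named $1$ (front), $k^-$ and $k^+$ (layer $k$), and $0$ (terminal).

The matrix $\Sigma$ swaps $k^+$ with $(k+1)^-$ for $2\le k<d$. On the pairs $(1,2^-)$ and $(d^+,0)$ it equals, respectively,

$$\begin{pmatrix}cJ&\hat cI\\ \hat cI&-\bar cJ\end{pmatrix},\qquad \begin{pmatrix}\mathcal F^{\rm T}C\mathcal F&\mathcal F^{\rm T}\hat C\\ \hat C\mathcal F&-\bar C\end{pmatrix}.$$

Here $\hat c=(1-|c|^2)^{1/2}$, $C=\operatorname{diag}\big(e^{i\theta_y}B(|f(y)|)\big)$ and $\hat C=(I-\bar CC)^{1/2}$. All these blocks are symmetric and unitary, and hence so is $S$.

Place $u_0$ on the front layer and let $\psi=(I-\rho U)^{-1}u_0$. Put $\alpha=V^{\rm T}T\psi$ and $\beta=\Sigma\alpha$. The equation $\psi=u_0+\rho TV\beta$ gives

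$$\psi_1=u_0+\rho D_1\beta_1,\qquad \alpha_1=D_1\psi_1,\qquad \alpha_k^\pm=\rho D_k\beta_k^\mp,\qquad \alpha_0=\rho\Theta\beta_0 . \tag{S4}$$

We eliminate the layers, starting at the far end.

*Terminal layer.* Solving for $\alpha_0$ gives

$$\beta_d^+=\mathcal F^{\rm T}(C+\rho\Theta)(I+\rho\bar C\Theta)^{-1}\mathcal F\,\alpha_d^+=A_f\,\alpha_d^+,$$

because the diagonal entries are $e^{i\theta_y}\phi_\rho(B(|f(y)|))=f(y)$.

*Layers $2,\dots,d$.* Each contributes a factor $\rho D_k$ in each direction. Thus

$$\alpha_2^-=Z\beta_2^-,\qquad Z=\tau\,(D_2\cdots D_d)\,A_f\,(D_2\cdots D_d).$$

*Front layer.* From $\beta_2^-=\hat c\alpha_1-\bar cJ\alpha_2^-$ we get $\alpha_2^-=\hat c\,(I+\bar cZJ)^{-1}Z\alpha_1$. Therefore

$$\beta_1=cJ\alpha_1+\hat c\,\alpha_2^-=\phi_c(ZJ)\,J\alpha_1 .$$

Substituting into (S4) and using $JD_1=D_1^{-1}J$, we find

$$\psi_1=u_0+\rho s\psi_1,\qquad s=\phi_c(\tau W)\,J,\qquad W=DA_fDJ .$$

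Both $W$ and $s$ are contractions. By (S1), $u_0^{\rm T}B(U)u_0=u_0^{\rm T}B(s)u_0$.

If $X$ is a contraction, $|z|\le1$, and $\Phi(\zeta)=\sum_j\Phi_j\zeta^j$ has radius of convergence greater than one, then telescoping gives

$$\|\Phi(X)u_0-\Phi(z)u_0\|\le\Big(\sum_jj|\Phi_j|\Big)\|Xu_0-zu_0\|.$$

Lemma S3.1 gives $Wu_0=fu_0+o(1)$. Applying the inequality first to $\phi_c$ and then to $B$, we obtain $su_0=\phi_c(\tau f)u_0+o(1)$ and

$$u_0^{\rm T}B(U)u_0=H+o(1),$$

uniformly on $\Omega$ as $q\to\infty$.

### S3.3 Whole copies and a single lens

It remains to arrange the pixels into complete copies of the input, and to replace $u_0$ by $u$.

Repeat each front pixel $K$ times. Let $\iota$ be the real isometry that spreads each front pixel uniformly over its repeats and fixes the other pixels. The matrix $S'=\iota S\iota^{\rm T}+I-\iota\iota^{\rm T}$ is symmetric and unitary, and the new round-trip matrix satisfies $U'\iota=\iota U$. The response on the uniform front mode is therefore unchanged.

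Build such a device for the same $H$ with each of the $d$ cyclic orderings of the coordinates, and take the direct sum. Count the terminal pixels, which have zero slope, as pixels of the front coordinate. Every coordinate then occupies exactly $r=(K+2d-1)q'^d$ pixels, so the pixels form $r$ complete copies.

Let $u_{\rm f}$ be the normalized all-ones vector on all front pixels. Then $u_{\rm f}^{\rm T}B(U)u_{\rm f}$ is the average of the $d$ responses, and tends uniformly to $H$ as $q\to\infty$. Moreover,

$$u^{\rm T}u_{\rm f}=\sqrt{K/(K+2d-1)}\longrightarrow1\qquad(K\to\infty).$$

Since $B(U)$ is unitary, replacing $u_{\rm f}$ by $u$ changes the output by at most $2\|u-u_{\rm f}\|$. This proves Theorem S1.1(a). ∎

## S4. Networks with decoupled copies

Call a network *decoupled* if $S$ has one $d\times d$ diagonal block per copy and no other nonzero entries. Let $\mathcal A$ be the Banach algebra of functions on $\Omega$ of the form (4), with norm $\|f\|_{\mathcal A}=\inf\|\nu\|$. The *graph* of a block $S_0$ joins $k\ne l$ when $(S_0)_{kl}\ne0$. Constants $C$ below depend only on $d$ and the mirror.

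**Theorem S4.1.**

(a) *A function is a uniform limit of outputs of decoupled networks with bounded power if and only if it lies in $\mathcal A$. For decoupled networks, $P_{\rm field}=P_{\rm int}=\infty$.*

(b) *Suppose all blocks equal a fixed symmetric unitary $S_0$. If its graph is connected, the class reached with bounded power is still $\mathcal A$. Otherwise the output fields are not dense, even with unlimited power.*

(c) *Let $d\ge3$. The least power at which decoupled outputs approximate every 1-Lipschitz $f$ with $|f|\le1$ within $\varepsilon$ is of order $\varepsilon^{2-d}$ as $\varepsilon\to0$.*

The sampling of Fourier representations below follows Barron [18]. Part (c) uses the classical argument for Bernstein's theorem on absolutely convergent Fourier series [19]. The factorization in the next lemma is familiar from the study of principal minors [20].

**Lemma S4.2.** *Let $S_0$ be symmetric with connected graph, $Z=\operatorname{diag}(z_1,\dots,z_d)$ and $e=(1,\dots,1)^{\rm T}$. The Taylor series of $e^{\rm T}(I-\rho ZS_0Z)^{-1}e$ contains a monomial involving every variable.*

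*Proof.* Averaging over the sign changes $z_k\mapsto\pm z_k$ keeps the monomials with all exponents even, and gives

$$\operatorname{tr}(I-\rho ZS_0Z)^{-1}=\sum_{j\ge0}\rho^j\operatorname{tr}(S_0Z^2)^j .$$

Put $y_k=z_k^2$ and $\mathcal D(y)=\det(I-\rho S_0Z^2)$. This series has the same nonconstant monomials as

$$-\log\mathcal D=\sum_{j\ge1}\rho^j\operatorname{tr}(S_0Z^2)^j/j .$$

The polynomial $\mathcal D$ has degree at most one in each $y_k$, so its irreducible factors involve disjoint sets of variables. For $k\neq l$, the coefficient of $y_ky_l$ in $\log\mathcal D$ is $-\rho^2(S_0)_{kl}^2$. Adjacent variables therefore belong to the same factor. By connectedness, one irreducible factor involves all the variables.

Suppose that no monomial of $\log\mathcal D$ involves every variable. For $\Lambda\subset\{1,\dots,d\}$, let $\mathcal D_\Lambda$ be $\mathcal D$ with the variables in $\Lambda$ set to zero. Inclusion–exclusion gives $\sum_\Lambda(-1)^{|\Lambda|}\log\mathcal D_\Lambda=0$. Hence $\mathcal D$ divides $\prod_{|\Lambda|\text{ odd}}\mathcal D_\Lambda$. Each of these nonzero polynomials omits a variable, so every irreducible factor of $\mathcal D$ does too. This is a contradiction. ∎

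*Proof of Theorem S4.1.*

*Bounded power implies membership in $\mathcal A$.* For one block, $w^*U^jv$ is a homogeneous polynomial of degree $2j$ in the $d$ pixel phase factors. It is bounded by $\|v\|\|w\|$ on the torus. By Parseval and Cauchy–Schwarz, its coefficients have total modulus at most $(2j+1)^{d/2}\|v\|\|w\|$. Sum the Neumann series, and then sum over the blocks using Cauchy–Schwarz. This gives

$$\|g\|_{\mathcal A}\le C\sqrt P. \tag{S5}$$

Suppose such outputs converge uniformly to $f$. A subsequence of their representing measures converges weak-$*$ to a finite measure $\nu$. Testing against smooth functions supported inside $\Omega$ gives (4) in the interior, and continuity gives it on $\Omega$.

*The converse, and part (b).* Let $S_0$ be connected; one example is $I+(i-1)ee^{\rm T}/d$. Write the normalized response of one block as $\sigma(z)=d^{-1}e^{\rm T}Me=\sum_\alpha\sigma_\alpha z^\alpha$. By (S1) and Lemma S4.2, $\sigma_\alpha\ne0$ for some $\alpha$ with all $\alpha_k\ge1$. With $a_k=\xi_k/\alpha_k$,

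$$e^{i\xi\cdot x}=\frac1{\sigma_\alpha}\int_{[0,2\pi]^d}e^{-i\alpha\cdot b}\,\sigma\big(e^{i(a\circ x+b)}\big)\,\frac{db}{(2\pi)^d}.$$

Integrating against $\nu$ expresses $f\in\mathcal A$ as $\mathbb E\,[c\,\sigma(e^{i(a\circ x+b)})]$ for a random triple $(a,b,c)$ with $|c|=\|\nu\|/|\sigma_\alpha|$. By the law of large numbers in $C(\Omega)$, averages of $r$ samples converge uniformly to $f$. Each average is the output for the probe $(rd)^{-1/2}(c_1e,\dots,c_re)$, whose power is

$$P=\|\nu\|^2/|\sigma_\alpha|^2. \tag{S6}$$

If $S_0$ is disconnected, every output satisfies $\partial_k\partial_lg=0$ for $k,l$ in different components. Such functions cannot approximate $x_kx_l$.

*Divergence of the power.* Van der Corput's lemma gives $|\int_0^1e^{i(\xi t-\lambda t^2)}dt|\le C\lambda^{-1/2}$ for $\lambda>0$, uniformly in $\xi$. Hence

$$\Big|\int_\Omega g(x)\,e^{-i\lambda|x|^2}dx\Big|\le C\lambda^{-d/2}\|g\|_{\mathcal A}. \tag{S7}$$

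By (S5), the targets $e^{i\lambda|x|^2}$ need unbounded power as $\lambda\to\infty$. For intensities, use $\||g|^2\|_{\mathcal A}\le CP$ and the targets $(1+\cos\lambda|x|^2)/2$, for which the integral in (S7) tends to $1/4$. This completes part (a).

*Part (c).* The target $2\varepsilon e^{i\lambda|x|^2}$ with $\lambda=(4\sqrt d\,\varepsilon)^{-1}$ is 1-Lipschitz. If $g$ approximates it within $\varepsilon$, then (S5) and (S7) give $\varepsilon\le C\varepsilon^{d/2}\sqrt P$. This is the lower bound.

Conversely, extend $f$ to a $2\pi$-periodic function whose supremum and Lipschitz constant are at most $C$. Convolution with a product Jackson kernel gives a trigonometric polynomial $\tilde f$ of degree at most $C/\varepsilon$ that is within $\varepsilon/2$ of $f$. Its Fourier coefficients are no larger in modulus than those of $f$. Therefore

$$\|\tilde f\|_{\mathcal A}\le|\hat f(0)|+\Big(\sum_p|p|^2|\hat f(p)|^2\Big)^{1/2}\Big(\sum_{0<|p|\le C/\varepsilon}|p|^{-2}\Big)^{1/2}\le C\varepsilon^{1-d/2}.$$

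Applying (S6) to $\tilde f$ gives the upper bound. ∎

**Remark S4.3.** With this encoding function $\sigma$, the time-multiplexed signal $\int|E_0+c_t\sigma|^2dt$ of ref. [5] has $\mathcal A$-norm at most $C\int(|E_0|^2+|c_t|^2)\,dt$. At fixed detector gain, temporal multiplexing of a single copy is therefore not universal at any finite energy.
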